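# A Threshold Theorem for Adaptive Control of Networks with Persistent Random Parameter Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of linear subsystems whose parameters jump without warning, at rate ε per subsystem and time step. We show that if ε is below a threshold that does not depend on the network size, then a localized adaptive controller keeps each subsystem bounded in probability, uniformly in size and time. The result holds on any graph of bounded degree. It assumes measured states, a known disturbance bound, jumps that are independent of the controller's probing signals, and a known bounded set of models that are uniformly controllable and admit localized system level controllers. When localization is exact, the tolerated rate is of order 1/n for subsystems of dimension n, however large the jumps are. The states then obey a power-law tail bound. For large jumps, both the rate and the tail exponent are optimal in order. For a fully actuated lattice with sufficiently large jumps we determine the threshold exactly: it is the critical point of an oriented percolation process. Below it a nearest-neighbor controller succeeds, and above it every controller fails, even a centralized one that is told when the jumps occur.

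## I. INTRODUCTION

Ho and Doyle [1] proposed to make adaptive control scalable by combining local learning with *System Level Synthesis* (SLS) [2], [3]. They proved stability for small initial uncertainty and left broader classes of uncertainty for future work. Yu, Ho and Wierman [4] later treated large uncertainty with a scheme based on convex body chasing. In both works the unknown parameters are constant. In a large network, however, learning is never finished. If each of N subsystems changes with probability ε per step, the network sees about εN changes in every step.

Existing results on time variation do not give size-independent guarantees in this regime. The bounds in [6], [7] limit the variation of the global parameter, so the tolerated ε shrinks as N grows. The scheme in [5] follows a network through a finite Markov chain of configurations, and the criteria for hidden jumps in [8] are also stated in terms of a global mode. The uncertainty threshold principle [9] concerns a single system whose parameters are redrawn at every step. The theory of computation does have results of the desired kind: threshold theorems show that arbitrarily large circuits can work when each component fails at a small constant rate [10], [11]. We are not aware of a counterpart in adaptive control.

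The contribution of this paper is two-fold. First, we will prove such a threshold theorem (Thm. VII.1). It covers under-actuated networks with communication delays and non-convex parameter sets, under the assumptions summarized in the abstract and stated in (Sec. III). For rare jumps, the controller comes arbitrarily close to the known-model bound at all but a small fraction of times. Secondly, we will show that the threshold is a property of the problem itself. For a lattice example with large jumps it equals a percolation threshold, and the decay rate of percolation paths determines the best tail exponent asymptotically (Thm. VIII.1).

Several tools are borrowed. The effective disturbance calculus is from [1], [3]. The fault model and the cluster counting follow the fault-tolerance literature [11]. The singular value estimate adapts [12], the lower bound adapts the Gaussian argument of [13], and sharpness of the percolation transition follows the method of [15].

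## II. A MOTIVATIONAL EXAMPLE: A LATTICE WITH JUMPING GAINS

Let the nodes be a finite subset of $\mathbb Z^q$. Let $\mathcal N(j)$ consist of $j$ and its nearest neighbors, so that $|\mathcal N(j)|\le D=2q+1$. Consider

$$x^j_{t+1}=\Theta^j_t s^j_t+u^j_t+w^j_t,\qquad s^j_t=\sum_{i\in\mathcal N(j)}x^i_t, \tag{1}$$

with $x^j_t\in\mathbb R^n$ and unknown matrices $\|\Theta^j_t\|\le g$, where $g\ge1$. Node $j$ measures $s^j_t$ without delay. If it knew $\Theta^j_t$, it could cancel the coupling.

After a jump, a node needs $n$ measurements to relearn its matrix, and meanwhile it may amplify whatever reaches it. If its output reaches a neighbor that is also relearning, the signal is amplified again. Stability therefore depends on whether these intervals of ignorance link up into long paths through space and time. We will return to this example in (Sec. VIII).

## III. PROBLEM STATEMENT

Consider an undirected graph on $N$ nodes whose closed neighborhoods satisfy $|\mathcal N(j)|\le D$, with $D\ge2$. The dynamics are

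$$x^j_{t+1}=\sum_{i\in\mathcal N(j)}\big(A^{j\leftarrow i}_tx^i_t+B^{j\leftarrow i}_tu^i_t\big)+w^j_t=\theta^j_tz^j_t+w^j_t. \tag{2}$$

Node $j$ measures $x^j_t$. Local states and inputs have dimension at most $n$, so the regressor $z^j_t=(x^i_t,u^i_t)_{i\in\mathcal N(j)}$ has dimension $p_j\le p:=2nD$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

Each $\theta^j_t$ lies in a known compact set $\mathcal P^j$ of matrices of norm at most $a$, where $a\ge2$. These sets need not be convex or connected. We set $\mathcal P=\prod_j\mathcal P^j$. The initial parameters are unknown, and $(j,t)$ is called a *jump* if $\theta^j_t\ne\theta^j_{t-1}$.

**Assumption 1 (Jumps and Disturbances).** For every finite set $S$ of space-time points,

$$\mathbb P(\text{all points of }S\text{ are jumps})\le\varepsilon^{|S|}.$$

The parameter trajectory is independent of the controller's random numbers and is otherwise arbitrary. Moreover, $|x^j_0|\le\eta$ and $|w^j_t|\le\eta$ for a known $\eta>0$. The disturbance may depend on the whole parameter trajectory and on all random numbers drawn so far.

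**Assumption 2 (Controllability).** There is an integer $L\ge1$ such that, for every fixed model in $\mathcal P$, every state with $\max_j|x^j|\le1$ is reachable from zero in $L$ steps with inputs $|u^j_t|\le a^L$.

Let $\mathcal B(j)$ be the ball of radius $L+1$ around $j$. It has at most $V:=D^{L+1}$ nodes.

**Constraint 1 (Localized Communication).** Node $j$ receives messages only from nodes $i\in\mathcal B(j)$, with delays $d^{j\leftarrow i}\le\bar d$ and $d^{j\leftarrow j}=0$.

The last assumption says that the problem is solvable when the model is known. For matrices $R(k),M(k)$, $1\le k\le L$, with $R(1)=I$ and $R(L+1):=0$, define

$$\Delta_k(\theta;R,M)=R(k+1)-AR(k)-BM(k).$$

**Assumption 3 (Known-Model Design).** There are known numbers $\mu_k^{j\leftarrow i}\ge0$ with $\sum_{i,k}\mu_k^{j\leftarrow i}\le\lambda<1$ for all $j$, such that every $\theta\in\mathcal P$ admits $R,M$ with

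$$\|\Delta_k^{j\leftarrow i}(\theta;R,M)\|\le\mu_k^{j\leftarrow i}.$$

The blocks $R^{j\leftarrow i}(k)$ and $M^{j\leftarrow i}(k)$ have norm at most $a^L$, and they vanish if $\operatorname{dist}(i,j)>L$ or $k\le d^{j\leftarrow i}$.

We call $\lambda=0$ *exact localization*. The conditions on block column $i$ are convex and involve only the parameters in $\mathcal B(i)$. We fix a measurable rule, such as the least-norm solution, by which node $i$ computes its column from these parameters.

Let $\gamma$ be the supremum of the row sums $\sum_{i,k}\|R^{j\leftarrow i}(k)\|$ and $\sum_{i,k}\|M^{j\leftarrow i}(k)\|$ over all $j$ and all models. For a known constant model, the SLS robustness bound is

$$\max\{|x^j_t|,|u^j_t|\}\le\frac{\gamma\eta}{1-\lambda}. \tag{3}$$

### A. Main Goal

Long runs of jumps can have positive probability, so we cannot ask for a worst-case bound. For a family of networks and controllers, let

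$$\Psi(s)=\sup\ \mathbb P\big(|x^j_t|>s\eta\big),$$

where the supremum runs over the family, all admissible parameter processes, initial states and disturbances, and all $j,t$. We call the family *scalably stable* if $\Psi(s)\to0$ as $s\to\infty$. It has *tail exponent* $\kappa$ if $\Psi(s)=O(s^{-\kappa})$. Our objective is to find the rates $\varepsilon$ at which scalable stability is possible.

Positive constants $c,C$ depend only on $(D,L,\bar d)$. Constants $K$ may also depend on $n,a,\lambda$ and the tolerances introduced below. None depends on $N$, $t$ or $\eta$.

## IV. OUTLINE OF THE APPROACH

We divide time into *frames* of length

$$T=p(L+1)+4\bar d\le Cn.$$

Node $j$ keeps an estimate $\hat\theta^j_t\in\mathcal P^j$, initially arbitrary, which is constant within each frame. Let $R_t,M_t$ be the responses designed for $\hat\theta_t$. With $\hat\delta_t=0$ for $t<0$, the controller is

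$$\hat\delta_t=x_t-\sum_{k=2}^LR_{t+1-k}(k)\hat\delta_{t+1-k},\qquad u_t=\sum_{k=1}^LM_{t+1-k}(k)\hat\delta_{t+1-k}+\nu_t. \tag{4}$$

Thus each effective disturbance $\hat\delta_s$ is handled by the response that was current when it appeared. The term $\nu_t$ is a probing signal.

The *parents* of a point $(j,t+1)$ are the points $(i,s)$ with $i\in\mathcal B(j)$ and $t+1-L\le s\le t$. Let $m^j_{t+1}$ be the largest $|\hat\delta^i_s|$ among them. When counting alarms below, we assign the point $(j,t+1)$ to the frame that contains $t$.

**Algorithm 1.** The parameters are an accuracy $\rho\in(0,1-\lambda)$, an amplitude $U$ and a period $P\ge2$. Set

$$\lambda'=\lambda+\rho,\qquad b=2LD^{L+2}a^{L+1},\qquad \sigma=2\sqrt p\,\eta b/\rho .$$

In addition to running (4), node $j$ does the following.

1. *Monitor.* The point $(j,t+1)$ is an *alarm* if it violates
$$|\hat\delta^j_{t+1}|\le\eta+a\big|(\nu^i_t)_{i\in\mathcal N(j)}\big|+\lambda'm^j_{t+1}. \tag{5}$$
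2. *Request.* Node $j$ *experiments* in frame $k$ if $P$ divides $k$, or if it had an alarm in frame $k-1$.
3. *Probe.* The probing window starts $2\bar d$ steps into the frame and consists of $p$ slots of $L+1$ steps. If some node in $\mathcal B(j)$ experiments, the entries of $\nu^j_t$ in the window are independent and uniform on $[-U,U]$. In all other cases $\nu^j_t=0$.
4. *Update.* Let $t_l$ be the last step of slot $l$. An experimenting node forms $Z=[z^j_{t_l}]_{l\le p_j}$ and $X=[x^j_{t_l+1}]_{l\le p_j}$. The experiment *succeeds* if $\sigma_{\min}(Z)\ge\sigma$. In that case the next estimate is a point of $\mathcal P^j$ nearest to $XZ^{-1}$. Otherwise the estimate is kept.

The $2\bar d$ steps before the window suffice to evaluate (5) and deliver the requests. The $2\bar d$ steps after it suffice to collect the data and distribute the new estimate. Hence the algorithm respects (Const. 1).

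We will show that an accurate estimate prevents alarms, and that experiments succeed with high probability however large the surrounding signals are. Each jump then causes only a few frames with alarms. The adversary may choose when these occur, but the scheduled experiments limit how long it can wait. A count of space-time clusters completes the proof.

## V. ROBUSTNESS OF THE SLS IMPLEMENTATION UNDER JUMPS

Substituting (4) into (2) gives

$$\hat\delta_{t+1}=w_t+B_t\nu_t-\sum_{k=1}^L\Delta_k(\theta_t;R_{t+1-k},M_{t+1-k})\,\hat\delta_{t+1-k}. \tag{6}$$

**Lemma V.1.** Inequality (5) always holds with $b$ in place of $\lambda'$. If $\|\theta^j_t-\hat\theta^j_s\|\le\rho/b$ for $t+1-L\le s\le t$, then $(j,t+1)$ is not an alarm.

*Proof.* Row $j$ of the sum in (6) has at most $LV$ nonzero blocks, and they multiply values at parents. Each has norm at most $a^L+a\sqrt{2D}\,a^L\le2Da^{L+1}$. This proves the first claim.

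For the second, note that row $j$ depends on the true model only through $\theta^j_t$. Replacing it by $\hat\theta^j_{t+1-k}$ changes a block by at most $(\rho/b)\sqrt{2D}\,a^L$, and these changes sum to at most $\rho$. After the replacement, the block norms sum to at most $\lambda$ by (Ass. 3). ∎

## VI. REDUCING UNCERTAINTY THROUGH LOCAL EXPERIMENTS

A frame is *disturbed* at $j$ if a node of $\mathcal B(j)$ jumps during it. It is *unlucky* at $j$ if it is undisturbed and $j$ runs an experiment that fails. After a successful experiment in an undisturbed frame we have $\|XZ^{-1}-\theta^j\|\le\sqrt p\,\eta/\sigma$, so the new estimate has error at most $\rho/b$.

An experiment may take place while a signal far larger than $U$ passes through the node. The next lemma shows that this does not matter, because the feedback gains are frozen during the frame.

**Lemma VI.1.** For every $\rho$ and every $\chi\in(0,1)$ there is an amplitude $U=K\eta$, independent of $P$ and $\varepsilon$, with the following property. Conditionally on the parameter trajectory and on the history at the start of a frame, every set $S$ of nodes satisfies

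$$\mathbb P(\text{the frame is unlucky at all }j\in S)\le\chi^{|S|}.$$

*Proof.* The conditioning fixes the set of experimenting nodes and all coefficients of (2) and (4) during the frame. Let $j$ be an undisturbed experimenting node. Then

$$Z=Z_0+\mathcal L\nu+E,\qquad\|E\|\le K\eta .$$

Here $Z_0$ is fixed but may be arbitrarily large, and $E$ is the response to the disturbances of this frame. The map $\mathcal L$ is fixed and linear. By (4) and (6), it involves only probes within distance $r=(T+2)(L+1)$ of $j$. Failure therefore implies the event

$$F_j=\{\sigma_{\min}(Z_0+\mathcal L\nu)<\sigma'\},\qquad \sigma'=\sigma+K\eta,$$

which does not involve the disturbances of this frame.

*Step 1: $\mathcal L$ has a linear right inverse $\mathcal L^+$ of norm at most $K$, supported on $\mathcal B(j)$ and the window.* Consider the loop with zero initial conditions and $w=0$. We prescribe the columns of $Z$ one slot at a time.

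Over $L$ steps, the states in $\mathcal N(j)$ are affected only by parameters and inputs in $\mathcal B(j)$, and these parameters are constant. By (Ass. 2), inputs on $\mathcal B(j)$ during the first $L$ steps of the slot can give those states any value. The input part of the regressor is set in the last step. We realize these inputs by taking $\nu$ on $\mathcal B(j)$ to be the desired input minus the feedback term.

All coefficients are bounded and there are at most $T$ steps, so $\nu$ is bounded by $K$ times the target. Doing this for each matrix unit and extending linearly defines $\mathcal L^+$.

*Step 2: $\mathbb P(F_j)$ is small.* Let $H$ be an independent $p_j\times p_j$ matrix with independent entries uniform on $[-hU,hU]$. Adding $\mathcal L^+H$ shifts at most $K$ coordinates of $\nu$, each by at most $KhU$. It therefore changes the law of $\nu$ by at most $Kh$ in total variation, and

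$$\mathbb P(F_j)\le Kh+\sup_{Z'}\mathbb P\big(\sigma_{\min}(Z'+H)<\sigma'\big).$$

If $\sigma_{\min}(Z'+H)<\sigma'$, then some column is within $\sqrt p\,\sigma'$ of the span of the others. For a given column, condition on the others and take a unit normal to their span. One coordinate of the normal has modulus at least $p^{-1/2}$, so the event has probability at most $p\sigma'/(hU)$. Summing over the columns gives

$$\mathbb P(F_j)\le Kh+\frac{p^2\sigma'}{hU}.$$

We choose first $h$ and then $U$ so that this is at most $\chi^{D^{2r}}$.

*Step 3: joint failures.* We may assume that all nodes of $S$ are undisturbed and experiment. A greedy choice gives at least $|S|/D^{2r}$ of them at mutual distances greater than $2r$. Their events $F_j$ depend on disjoint probes, so they are independent. ∎

## VII. A THRESHOLD THEOREM FOR GENERAL NETWORKS

### A. Counting Alarms

Call a frame *marked* at $j$ if it is disturbed or unlucky there. The *cell* $e=(j,\ell)$ consists of the frames $\ell P,\dots,(\ell+1)P-1$ at node $j$. Its predecessor is $e^-=(j,\ell-1)$.

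Let $Q(e)$ be the number of marked frames in $e$, with $Q(e^-)=0$ if $\ell=0$. For a set $\mathcal A$ of cells, put $Q(\mathcal A)=\sum_{e\in\mathcal A}Q(e)$.

**Lemma VII.1.** A cell $e$ contains at most $4Q(e)+4$ experiments. Apart from frames 0 and 1, it contains at most $7(Q(e)+Q(e^-))$ frames with alarms.

*Proof.* Consider a run of consecutive unmarked frames at $j$. During the run $\theta^j$ is constant and all experiments succeed. If frame $k$ of the run has an experiment, then the estimates have error at most $\rho/b$ from frame $k+1$ to the end of the run. Since $L\le T$, (Lem. V.1) excludes alarms from frame $k+2$ to the end of the run.

An alarm triggers an experiment in the next frame, so a run contains at most three frames with alarms. Hence $e$ contains at most $Q(e)+3(Q(e)+1)$ such frames. Every experiment in $e$ either lies in its first frame or follows one of them. This proves the first claim, and also the second when $Q(e)+Q(e^-)\ge1$.

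If $Q(e)+Q(e^-)=0$, apply the first paragraph to the scheduled experiment at the start of $e^-$, or to frame 0 when $\ell=0$. ∎

**Lemma VII.2.** Let $U$ be as in (Lem. VI.1). Suppose that $\varepsilon\le\chi/(nP)$ and that $y:=\chi^{-1/V}/16\ge1$. Then every finite set $\mathcal A$ of cells satisfies

$$\mathbb E\,y^{Q(\mathcal A)}\le C_0^{|\mathcal A|},$$

where $C_0$ depends only on $(D,L,\bar d)$.

*Proof.* Write $Q(\mathcal A)=Q_d+Q_u$ for the numbers of disturbed and unlucky frames. Condition on the parameter trajectory $\theta$, which fixes $Q_d$.

Suppose that a frame has $k$ experiments belonging to $\mathcal A$, of which $f$ are unlucky. The number $k$ is determined at the start of the frame. Expanding over subsets and using (Lem. VI.1),

$$\mathbb E[\chi^{-f}\mid\theta,\text{past}]\le\sum_{l=0}^k\binom kl(\chi^{-1}-1)^l\chi^l\le2^k .$$

Multiplying over frames gives $\mathbb E[\chi^{-Q_u}2^{-J}\mid\theta]\le1$, where $J$ is the total number of experiments in $\mathcal A$. By (Lem. VII.1), $J\le4(|\mathcal A|+Q_d+Q_u)$. Since $y\le1/(16\chi)$, it follows that

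$$\mathbb E[y^{Q(\mathcal A)}\mid\theta]\le16^{|\mathcal A|}(16y)^{Q_d}.$$

Only jumps in a fixed set of at most $VPT|\mathcal A|$ points contribute to $Q_d$, and each contributes at most $V$. If $I$ is the number of jumps in that set, then $(16y)^{Q_d}\le\chi^{-I}$. The same subset expansion and (Ass. 1) give

$$\mathbb E\,\chi^{-I}\le(1+\varepsilon/\chi)^{VPT|\mathcal A|}\le\exp(VT|\mathcal A|/n).$$

The claim follows because $T\le Cn$. ∎

### B. Stability and Performance

**Theorem VII.1.** Given (Ass. 1–3) and (Const. 1), there are $c,C>0$ depending only on $(D,L,\bar d)$ for which the following holds. Set

$$\chi_0=c\quad\text{if }\lambda=0,\qquad\qquad\chi_0=a^{-Cn/(1-\lambda)}\quad\text{if }0<\lambda<1 .$$

Let $0<\chi\le\chi_0$ and $0<\zeta<1$. Then there are $\rho$, $U/\eta$, $K$ and $P_0$, depending only on $(D,L,\bar d,n,a,\lambda,\chi,\zeta)$, such that (Algo. 1) has the following properties whenever $P\ge2$ and $\varepsilon\le\chi/(nP)$.

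(i) For all $j,t$ and $s\ge1$,

$$\mathbb P\big(\max\{|x^j_t|,|u^j_t|\}>s\eta\big)\le Ks^{-\kappa},\qquad\kappa=\frac{c\log(1/\chi)}{n\log a}.$$

(ii) If $P\ge P_0$, then for every $j$,

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb P\Big(\max\{|x^j_s|,|u^j_s|\}>(1+\zeta)\frac{\gamma\eta}{1-\lambda}\Big)\le\zeta .$$

*Proof. Choice of parameters.* With $y$ as in (Lem. VII.2), put

$$C_1=9LVC_0^2,\qquad \kappa_1=\frac{\log y}{28\,T\log(2b)}.$$

We will arrange that

$$y^{-1/8}\le\frac1{2C_1},\qquad(\lambda')^{\kappa_1/2}\le\frac1{2C_1},\qquad\rho\le\frac{\zeta(1-\lambda)}4. \tag{7}$$

For $\chi$ below a constant depending only on $(D,L,\bar d)$, the first condition holds and $y\ge\chi^{-1/(2V)}$. Since $T\le Cn$ and $\log(2b)\le C\log a$, we then have $\kappa_1\ge\kappa$ for a suitable $c$.

If $\lambda=0$, the other two conditions hold once $\rho$ is small enough. If $\lambda>0$, take equality in the third. The second then holds when $\kappa_1\ge4\log(2C_1)/(1-\lambda)$, which the choice of $\chi_0$ ensures. Finally, take $U$ from (Lem. VI.1).

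*Reduction to paths.* By (Lem. V.1) there is $F=K\eta$ that bounds $|\hat\delta^j_t|$ for $t\le2T$ and satisfies $(1-\lambda')F\ge\eta+a\sqrt p\,U$. Let $Y=(|\hat\delta|-F)_+$, and let $Y'$ be the largest value of $Y$ among the parents of a point. Then

$$Y\le\lambda'Y'\ \text{ at a non-alarm},\qquad Y\le2b\max\{F,Y'\}\ \text{ at an alarm}.$$

For $t>2T$, consider paths that start at $(j,t)$, move from each point to one of its parents, and stay at times greater than $2T$. The *weight* of a path has a factor $2b$ for each alarm on it and a factor $\lambda'$ for each other point. By induction on $t$, we have $Y^j_t\le FW$, where $W$ is the largest weight.

*Counting clusters.* Call two cells adjacent if their nodes are within distance $L+1$ and their indices $\ell$ differ by at most one. This graph has degree at most $3V$. By the standard count of connected subsets, a given cell lies in at most $(9V)^m$ connected sets of size $m$.

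A path visits a connected set $\mathcal A$ of cells, say $m$ of them. Let $\mathcal A^+$ consist of these cells and their predecessors, and put $Q=Q(\mathcal A^+)$. By (Lem. VII.1), the path has at most $14TQ$ alarms, and they lie in at most $2Q$ cells. Each remaining cell contributes at least one factor $\lambda'$. Therefore

$$(\text{weight})^{\kappa_1}\le y^{Q/2}(\lambda')^{\kappa_1(m-2Q)_+}\le y^{Q}\big(y^{-m/8}+(\lambda')^{\kappa_1m/2}\big).$$

The last step distinguishes the cases $Q\ge m/4$ and $Q<m/4$. Since $|\mathcal A^+|\le2m$, (Lem. VII.2) and (7) give

$$\mathbb E\,W^{\kappa_1}\le\sum_{m\ge1}(9VC_0^2)^m\cdot2(2C_1)^{-m}\le2 .$$

Hence

$$\mathbb E\,|\hat\delta^j_t/\eta|^{\kappa_1}\le K\quad\text{for all }j,t. \tag{8}$$

By (4), both $x^j_t$ and $u^j_t-\nu^j_t$ are sums of at most $LV$ effective disturbances with bounded coefficients. Markov's inequality proves (i).

*Typical performance.* Fix an integer $m$. Call $(j,t)$ *quiet* if no node within distance $(m+3)(L+1)$ of $j$ experiments within $m+2$ frames of $t$.

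Suppose that $(j,t)$ is quiet and $t>(m+1)L$. Consider the points whose effective disturbances enter $x^j_t$ and $u^j_t$, together with their ancestors up to generation $m$. None of them is an alarm, and the probing term in (5) vanishes at all of them. Also, the relevant estimates have been constant for the last $L$ steps. Iterating (5) therefore gives

$$\max\{|x^j_t|,|u^j_t|\}\le\gamma\Big(\frac\eta{1-\lambda'}+(\lambda')^m\max|\hat\delta|\Big),$$

where the maximum runs over at most $(LV)^{m+1}$ ancestors.

By (7), the first term in parentheses is at most $(1+\zeta/2)\eta/(1-\lambda)$. By (8), the second exceeds $\zeta\eta/2$ with probability at most

$$K(LV)^{m+1}(\lambda')^{m\kappa_1}\le K\,LV\,2^{-m}.$$

Choose $m$ so that this is at most $\zeta/2$.

By (Lem. VII.1) and (Lem. VII.2), a cell contains at most $C$ experiments in expectation. For this $m$, the expected long-run fraction of non-quiet times is thus at most $K/P$. Taking $P_0\ge2K/\zeta$ proves (ii). ∎

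Choosing $P=2$ and $\chi=2n\varepsilon$ gives the threshold.

**Corollary VII.1.** Under (Ass. 1–3) and (Const. 1), every rate $0<\varepsilon\le\chi_0/(2n)$ permits scalable stability, with tail exponent

$$\frac{c\log\big(1/(2n\varepsilon)\big)}{n\log a}.$$

Under exact localization, this range of rates does not depend on $a$.

## VIII. THE EXACT THRESHOLD OF THE LATTICE SYSTEM

We return to the family (1) over all finite subsets of $\mathbb Z^q$. Let each point of $\mathbb Z^q\times\mathbb Z$ be a *seed* independently with probability $\varepsilon$. Parameters may jump only at seeds, and their values are arbitrary subject to (Ass. 1).

### A. A Percolation Process

Call $(j,t)$ *open* if there is a seed $(j,t')$ with $t-n<t'\le t$, and *closed* otherwise. A *backward path* moves from $(j,t)$ to some $(i,t-1)$ with $i\in\mathcal N(j)$. On the full lattice, let $\pi_m(\varepsilon)$ be the probability that a backward path of $m$ open sites starts at the origin, with $\pi_0=1$. Define

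$$\varepsilon_c(n)=\sup\{\varepsilon:\pi_m(\varepsilon)\to0\},\qquad\alpha(\varepsilon)=\liminf_{m\to\infty}\frac{-\log\pi_m(\varepsilon)}m .$$

For $n=1$ this is ordinary oriented site percolation, for which $\varepsilon_c(1)<1$ [16]. We will use two published results.

- **(F1)** [14]. Let $f$ be an increasing $\{0,1\}$-valued function of finitely many independent bits. If a decision tree computes $f$ and queries bit $v$ with probability $\delta_v$, then $\operatorname{Var}f\le\sum_v\delta_v\,\mathbb P(v\text{ is pivotal})$.
- **(F2)** [15, Lemma 3.1]. Let $f_m\ge0$ be a uniformly bounded, convergent sequence of nondecreasing differentiable functions on $[0,\beta_0]$ with $f_m'\ge mf_m/\sum_{k<m}f_k$ for $m\ge1$. Then there is $\beta_1\in[0,\beta_0]$ such that $f_m(\beta)$ decays exponentially for $\beta<\beta_1$, and $\lim_mf_m(\beta)\ge\beta-\beta_1$ for $\beta>\beta_1$.

**Lemma VIII.1.** If $\varepsilon<\varepsilon_c(n)$, then $\alpha(\varepsilon)>0$.

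*Proof.* The event defining $\pi_m$ depends on a finite cone with $m$ time layers. Choose one layer uniformly at random, examine all its sites, and explore the open paths that leave it forward and backward in time. This decides the event.

A site at distance $r$ from the chosen layer is examined with probability at most $D\pi_r$, because the law of the open sites is invariant under translations and time reversal. A seed variable is queried only if one of the $n$ sites it covers is examined. Its average query probability is therefore at most $(2nD/m)\sum_{r<m}\pi_r$.

Combining (F1) with Russo's formula and $1-\pi_m\ge(1-\varepsilon)^n$, we obtain

$$\pi_m'\ge\frac{(1-\varepsilon)^n}{2nD}\cdot\frac{m\,\pi_m}{\sum_{r<m}\pi_r}.$$

Now fix $\beta_0\in(\varepsilon,\varepsilon_c(n))$ and apply (F2) to $f_m=2nD(1-\beta_0)^{-n}\pi_m$. Since $\pi_m(\beta_0)\to0$, we must have $\beta_1=\beta_0$. ∎

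### B. Open Paths Amplify

Put $g_*=g/(52\sqrt n)$.

**Lemma VIII.2.** There is a distribution on $\{\|\Theta\|\le g\}$ with the following property. Draw the initial matrices and the matrices at seeds independently from it. Let $w=0$, and let all $x^j_0$ equal the same vector of norm $\eta$. Fix a seed pattern that contains an open path $(j_m,m),\dots,(j_0,0)$ through nodes with $D$ neighbors, counting themselves. Then every causal controller, even a centralized randomized one that knows the pattern, satisfies

$$\mathbb P\big(|s^{j_m}_m|\ge D\eta\,g_*^m\big)\ge\tfrac12 .$$

*Proof.* Take independent $N(0,\tau^2)$ entries with $\tau=g/(4\sqrt n)$, and condition on $\|\Theta\|\le g$. The expected norm of the Gaussian matrix is at most $2\tau\sqrt n=g/2$. The conditioning therefore multiplies the density by at most 2.

Since $(j_l,l)$ is open, its current matrix has acted on at most $n-1$ earlier regressors. Let $\omega_l$ be the distance of $s^{j_l}_l$ from their span. Then $\omega_0=D\eta$. We claim that

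$$\mathbb P\Big(\omega_l>0,\ \ \omega_{l+1}\le h\,\frac{g}{7\sqrt n}\,\omega_l\Big)\le h\qquad\text{for all }h>0. \tag{9}$$

To prove this, replace the single matrix $\Theta$ in force at $(j_l,l)$ by an unconditioned Gaussian one. This costs a factor 2 in probability. Condition on all other matrices, the controller's random numbers and the states up to time $l$.

So far $\Theta$ has been observed only on the earlier regressors, each of which was determined by previous observations. By rotation invariance, it is still Gaussian on their orthogonal complement. Since $j_l\in\mathcal N(j_{l+1})$, it follows that

$$s^{j_{l+1}}_{l+1}=f+\omega_l\,\xi,\qquad\xi\sim N(0,\tau^2I),$$

with $f$ fixed. The earlier regressors of $(j_{l+1},l+1)$ are also fixed, and there are at most $n-1$ of them. For a unit vector $\psi$ orthogonal to them, $\omega_{l+1}\ge|\psi^\top f+\omega_l\psi^\top\xi|$. The probability in (9) is thus at most

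$$2\cdot\frac{2}{\tau\sqrt{2\pi}}\cdot\frac{hg}{7\sqrt n}\le h .$$

By (9), all $\omega_l$ are almost surely positive. Moreover, the positive part of $\log\big(g\omega_l/(7\sqrt n\,\omega_{l+1})\big)$ has mean at most 1. By Markov's inequality, these $m$ terms sum to at most $2m$ with probability at least $1/2$. The result follows from $7\exp(2)<52$. ∎

### C. Closed Sites Contract

We now use a controller that relearns in exactly $n$ steps. Node $j$ forms

$$S=[s^j_\tau]_{t-n\le\tau<t},\qquad X=[x^j_{\tau+1}-u^j_\tau]_{t-n\le\tau<t}.$$

It lets $\hat\Theta^j_t$ be a matrix of norm at most $g$ nearest to $XS^{-1}$, or zero if $t<n$ or $S$ is singular. It then applies

$$u^j_t=-\hat\Theta^j_ts^j_t+(U+\rho|s^j_t|)\,\xi^j_t. \tag{10}$$

Here $0<\rho\le1$, $U\ge\eta$, and the $\xi^j_t$ are independent and uniform on $[-n^{-1/2},n^{-1/2}]^n$. Put $G^j_t=D(\|\Theta^j_t-\hat\Theta^j_t\|+\rho)$ and $\bar b=3gD$. Then

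$$|x^j_{t+1}|\le U+\eta+G^j_t\max_{i\in\mathcal N(j)}|x^i_t|,\qquad G^j_t\le\bar b. \tag{11}$$

Let $\mathcal F_t$ contain all seeds and parameters, together with the history up to $x_t$.

**Lemma VIII.3.** For all $\kappa,\varrho>0$ one can choose $\rho$ and $U/\eta$ so that every closed site with $t>n$ satisfies

$$\mathbb E[(G^j_t)^\kappa\mid\mathcal F_{t-n-1}]\le\varrho .$$

*Proof.* Divide the column $s^j_\tau$ by $\max_{i\in\mathcal N(j)}(U+\rho|s^i_{\tau-1}|)$, which is at least $U$. The normalized column has norm at most $K_0=D(2g/\rho+2)$. Given $\mathcal F_{\tau-1}$, it is the sum of one vector $\xi^i_{\tau-1}$, a term independent of that vector, and a disturbance term of norm at most $D\eta/U$.

Suppose that $D\eta/U\le h$. Every unit linear functional of $\xi^i_{\tau-1}$ has density at most $n/2$. The normalized column therefore lies within $h$ of the span of the preceding columns with probability at most $2nh$.

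Outside an event of probability $2n^2h$, the normalized matrix thus has determinant of modulus at least $h^n$, and

$$\sigma_{\min}(S)\ge Uh^n/(\sqrt nK_0)^{n-1}.$$

At a closed site, $\Theta^j$ is constant from $t-n$ to $t$. Hence $\|\Theta^j_t-\hat\Theta^j_t\|\le2\sqrt n\,\eta/\sigma_{\min}(S)$, which is at most $\rho$ for large $U$. The expectation is then at most $(2D\rho)^\kappa+2n^2h\bar b^\kappa$. Choose $\rho$, then $h$, then $U$. ∎

### D. The Threshold

**Theorem VIII.1.** Consider the family (1), with independent seeds of rate $\varepsilon>0$ and (Ass. 1).

(i) If $\varepsilon<\varepsilon_c(n)$, then a suitably tuned controller (10) is scalably stable. It can attain every tail exponent
$$0<\kappa<\frac{\alpha(\varepsilon)}{\log(3gD)}.$$

(ii) Let $g>52\sqrt n$. If $\varepsilon>\varepsilon_c(n)$, then no family of controllers is scalably stable. For every $\varepsilon$, each attainable tail exponent satisfies
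$$\kappa\le\frac{\alpha(\varepsilon)}{\log\big(g/(52\sqrt n)\big)}.$$
Both statements include centralized randomized controllers that know all seeds in advance.

*Proof.* (i) By (Lem. VIII.1), the range of $\kappa$ is nonempty. Choose $\beta>1$ with $\beta\bar b^\kappa<\exp(\alpha(\varepsilon))$. Then

$$\Sigma:=\sum_{m\ge0}(2m+1)^q\,\pi_m\,(\beta\bar b^\kappa)^m<\infty .$$

Let $W_m$ be the largest product of the gains $G$ along a backward path of $m$ sites that starts at $(j,t)$ and stays at times greater than $n$. Set $W_0=1$, and $W_m=0$ if there is no such path. States up to time $n+1$ are bounded by $K\eta$, so iterating (11) gives $|x^j_{t+1}|\le K\eta\sum_mW_m$. Consequently,

$$|x^j_{t+1}/\eta|^\kappa\le K\sum_m\beta^mW_m^\kappa .$$

Read a path from its start and split it into *runs* and *gaps*, alternately. A run is a maximal stretch of open sites and may be empty. A gap is the closed site that ends a run, together with the next $n$ sites. The final gap may be incomplete.

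We bound the maximum over paths by a sum over the endpoints of the runs and gaps. Three facts control this sum.

- The closed sites that begin complete gaps are at least $n+1$ steps apart, and $G^j_t$ is $\mathcal F_t$-measurable. By (Lem. VIII.3), each of them contributes a factor at most $\varrho$ to the expectation given the seeds and parameters. Every other site contributes at most $\bar b^\kappa$.
- Different runs are separated by more than $n$ layers, so they depend on disjoint seeds. A run of $m$ sites exists with probability at most $\pi_m$ and leads to at most $(2m+1)^q$ positions.
- A complete gap leads to at most $D^{n+1}$ positions. An incomplete final gap costs only a constant factor.

Summing over the number $r$ of complete gaps gives

$$\mathbb E\sum_m\beta^mW_m^\kappa\le K\Sigma\sum_{r\ge0}\big(\varrho\,\beta\,(\beta\bar b^\kappa)^nD^{n+1}\Sigma\big)^r .$$

For small $\varrho$ this is finite, uniformly in the network and in $j,t$. Markov's inequality proves (i).

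(ii) Take a box of radius $m+2$ and the process of (Lem. VIII.2). With probability $\pi_{m+1}$, an open path joins $(0,m)$ to time zero. Hence some $i\in\mathcal N(0)$ satisfies

$$\mathbb P\big(|x^i_m|\ge\eta\,g_*^m\big)\ge\frac{\pi_{m+1}}{2D}.$$

Here $g_*>1$. Above $\varepsilon_c(n)$ the right side stays bounded away from zero, which excludes scalable stability. For any $\varepsilon$, a tail exponent $\kappa$ forces $\pi_{m+1}=O(g_*^{-\kappa m})$, and so $\kappa\log g_*\le\alpha(\varepsilon)$. ∎

For fixed $n$ and $\varepsilon<\varepsilon_c(n)$, the best tail exponent is therefore $(1+o(1))\,\alpha(\varepsilon)/\log g$ as $g\to\infty$. The theorem also shows that (Coro. VII.1) has the right order under exact localization.

**Corollary VIII.1.** We have $c/n\le\varepsilon_c(n)\le C/n$. If $g\ge52^2n$ and $n\varepsilon\le1$, then no controller for (1) has a tail exponent larger than

$$\frac{6\log\big(6/(n\varepsilon)\big)}{n\log g}.$$

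*Proof.* System (1) satisfies (Ass. 2) and (Ass. 3) with $L=1$, $\lambda=0$ and $a=gD$. Comparing (Coro. VII.1) with (Thm. VIII.1)(ii) gives $\varepsilon_c(n)\ge c/n$.

For $n\ge2$, cut time into blocks of length $h=\lfloor n/2\rfloor\ge n/3$. A block at a node contains a seed with probability $\varphi=1-(1-\varepsilon)^h$. In that case the next block at the same node is entirely open. The open sites therefore percolate once $\varphi>\varepsilon_c(1)$, which gives $\varepsilon_c(n)\le C/n$.

If $n\varepsilon\le1$, then $\varphi\ge n\varepsilon/6$. Paths that stay at one node give $\alpha\le(3/n)\log(6/(n\varepsilon))$. For $n=1$ this follows from $\pi_m\ge\varepsilon^m$. Finally, $g_*\ge\sqrt g$. ∎

**Remark 1.** The transition appears only at scale. On a fixed finite graph, the probability of an open path decays exponentially in its length for every $\varepsilon<1$. The proof of (i) then gives a tail bound that depends on the graph.

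**Remark 2.** A dwell-time condition at each node cannot replace (Ass. 1). A single jump per node, timed along a diagonal of space-time, creates an open path across the network.

### E. Probing Cannot Be Omitted

Call a controller *passive* if $u^j_t=0$ whenever all state measurements available to node $j$ are zero. Every SLS implementation without added excitation is passive, however its gains are adapted. Passive learning is optimal for a scalar system with a constant unknown pole [17]. With jumps, it can fail at every positive rate.

**Proposition 1.** Consider the ring

$$x^{j+1}_{t+1}=\Theta^{j+1}_tx^j_t+u^j_t+w^{j+1}_t,\qquad|\Theta^j_t|\le g,\quad g>8,$$

with communication delays equal to graph distance. It satisfies (Ass. 2) and (Ass. 3) with $L=1$ and $\lambda=0$. For every $\varepsilon>0$, no family of passive controllers is scalably stable, even if the initial parameters are known.

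*Proof.* The input matrix is a permutation and $u^j=-\Theta^{j+1}x^j$ is deadbeat, which verifies the assumptions.

Let the jumps be independent, with new values uniform on $[-g,g]$, and let $N\ge2m$. Start at zero and apply a single disturbance that makes $x^0_{t_0}=\eta$. For large $t_0$, all of the nodes $1,\dots,m$ have jumped before $t_0$ with probability at least $2/3$. Condition on such a pattern.

By passivity and the delays, $x^l_t=0$ for $t<t_0+l$ and $l\le m$. The value $\Theta^{l+1}_{t_0+l}$ has thus multiplied only zeros before time $t_0+l$. It is independent of the state and input at that time, so

$$\mathbb P\big(|x^{l+1}_{t_0+l+1}|\le hg\,|x^l_{t_0+l}|\big)\le h .$$

The last step of the proof of (Lem. VIII.2) now gives $|x^m_{t_0+m}|\ge\eta(g/8)^m$ with total probability at least $1/3$. ∎

## IX. CONCLUSION AND FUTURE WORK

In this work, we showed that localized adaptive control can tolerate a constant rate of parameter jumps per subsystem in a network of any size, under (Ass. 1–3). With exact localization, the tolerated rate is of order $1/n$ regardless of the size of the jumps. For the lattice example with large jumps, the boundary between possible and impossible is exactly a percolation threshold.

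The results have several limits. They require measured states, a known disturbance bound and parameters that are exactly constant between jumps. The probing amplitudes and the prefactors $K$ are independent of the network size, but they are very large and have not been optimized. We do not know whether the rate for $\lambda>0$ is sharp, and we do not decide scalable stability at $\varepsilon=\varepsilon_c(n)$. Future work could address output feedback and the combination of jumps with drift or unmodeled dynamics.
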